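# When Is Privacy Free? A Lindeberg Condition for Private Confidence Intervals for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Private confidence intervals (CIs) for the average treatment effect (ATE) are often justified by the claim that privacy costs nothing in large samples. For the PrivATE framework, this claim needs a finite gross-error sensitivity, and hence propensity scores bounded away from zero and one. We determine how far that requirement can be relaxed. For bounded outcomes and any known design, the shortest private confidence set is asymptotically as short as the shortest non-private one **if and only if** the inverse propensity weights satisfy a Lindeberg-type condition. For a fixed design and budget, this happens in exactly two cases: the weights are attracted to the normal law, or overlap is so poor that the propensity tail varies slowly. Every other design pays a factor larger than one along a sequence of sample sizes, however large the budget. In the first case, we also give a private doubly robust interval that needs no knowledge of the design.

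## 1 Introduction

Medical studies report treatment effects with CIs, and the underlying records are sensitive. Schröder, Hartenstein and Feuerriegel (2025) therefore proposed PrivATE, which perturbs the augmented inverse probability weighting (AIPW) estimator and its variance to obtain differential privacy (DP). They argue that the perturbation disappears asymptotically, so that the private CI eventually matches the ordinary one.

Their noise is proportional to the gross-error sensitivity, which is at least the supremum of the fitted inverse propensity weights. Their stated causal assumption, however, is only positivity, under which the true weights can be unbounded. This occurs whenever some patients are almost never, or almost always, treated.

We ask *for which designs and budgets any private method can match the best non-private one*. Convergence rates cannot answer this question, because at a fixed budget the private and non-private rates always agree. Computing the optimal constants is no easier: under weak overlap the problem is not asymptotically Gaussian, and we know of no formula even for the non-private constant. We instead take an arbitrary private confidence set and use its privacy to construct a strictly shorter non-private one.

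**Our main contributions:** (1) We give a necessary and sufficient condition for privacy to be asymptotically free, for arbitrary sequences of designs and bounded budgets. (2) We classify all fixed designs and find the exact budget thresholds for polynomial propensity tails. (3) We extend the private AIPW interval from bounded weights to all weights attracted to the normal law.

## 2 Related work

**Private ATE estimation:** PrivATE builds on the calibration of Avella-Medina (2021). Lebeda et al. (2025) allow arbitrary nuisance learners but assume propensities bounded away from zero and one. Stewardson et al. (2026) clip or block the propensity score. None of these works proves that an overlap condition is necessary.

**Asymptotically free privacy:** Smith (2011) privatizes asymptotically normal estimators without first-order loss, under bias and third-moment conditions. Chadha et al. (2024) and Pandey et al. (2026) obtain private confidence sets by resampling. These results give sufficient conditions.

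**Lower bounds under DP:** Chaudhuri and Hsu (2012) bound private error below by a gross-error sensitivity. Other bounds cover Gaussian confidence sets (Karwa and Vadhan, 2018), simple hypotheses (Canonne et al., 2019) and heavy-tailed means (Kamath et al., 2020). They hold up to constant factors, so they cannot detect a loss at a large fixed budget. Takakura (2026) obtains sharp local bounds for a different target, the empirical moments of bounded data.

**Weak overlap without privacy:** Slow rates and non-normal limits were studied by Khan and Tamer (2010) and Ma and Wang (2020). Wang et al. (2017) and Ma et al. (2022) study minimax rates for the related problem of off-policy evaluation. We claim no novelty for the non-private rate below.

**Research gap:** We know of no earlier result that characterizes when private inference on the ATE is first-order optimal.

## 3 Problem formulation

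**Notation:** We write $d_H$ for Hamming distance, $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, and $\mathbb E[f;E]$ for $\mathbb E[f\mathbf 1_E]$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha/2)$. An eventually positive monotone function $f$ is *slowly varying* if $f(2t)/f(t)\to1$ as $t\to\infty$.

**Setting:** The dataset $D$ consists of $n$ i.i.d. records $(X,A,Y)$, with treatment $A\in\{0,1\}$ and outcome $Y\in[-1,1]$. The *design* is the law of $(X,A)$ and may depend on $n$. We assume only that $\pi(X)=P(A=1\mid X)$ lies in $(0,1)$. Put

$$W=\frac{A}{\pi(X)}+\frac{1-A}{1-\pi(X)},\qquad S=(2A-1)Y.$$

Then $W\ge1$ and $\mathbb EW=2$. Under consistency and unconfoundedness, the ATE is $\tau=\mathbb E[WS]$. Overlap is described by

$$V(t)=\mathbb E[W^2;W\le t],\qquad G(t)=\mathbb E[W;W>t].$$

For $t\ge2$, we have $G(t)=P(\min\{\pi(X),1-\pi(X)\}<1/t)$.

### 3.1 Differential privacy

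**Definition 3.1.** A randomized map $C$ is $(\varepsilon,\delta)$-DP if $P(C(D)\in E)\le e^\varepsilon P(C(D')\in E)+\delta$ for all measurable $E$ whenever $d_H(D,D')=1$.

Throughout, the budgets satisfy

$$\varepsilon_n\le\bar\varepsilon<\infty,\qquad n\varepsilon_n\to\infty,\qquad\delta_n=o(\varepsilon_n).\tag{1}$$

This includes any fixed $\varepsilon$ with $\delta_n\to0$.

### 3.2 Problem statement

The model $\mathcal M_n$ contains all laws with the given design and an arbitrary conditional law of $Y$. A possibly randomized set $C(D)\subset\mathbb R$ is *valid* if it covers $\tau(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal M_n$. Its length $|C|$ is its Lebesgue measure. Define

$$L_n=\inf_{C\text{ valid}}\ \sup_{P\in\mathcal M_n}\mathbb E_P|C|,$$

and let $L_n(\varepsilon,\delta)$ be the same infimum over $(\varepsilon,\delta)$-DP sets. We say that **privacy is free** if $L_n(\varepsilon_n,\delta_n)/L_n\to1$.

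## 4 When privacy is free

### 4.1 Overview

We proceed in three steps. ① We give the exact condition for arbitrary designs (→ Theorem 4.3). ② We translate it into a classification of fixed designs (→ Theorem 4.4). ③ We construct a private AIPW interval for unbounded weights (→ Theorem 4.5).

### 4.2 Mathematical preliminaries

Let $\lambda_n$ be the unique solution of $n\,\mathbb E\min\{W^2/\lambda^2,W/\lambda\}=1$. Set

$$r_n=\lambda_n/n,\qquad w=W/\lambda_n.$$

For a fixed design with $\mathbb EW^2<\infty$, we have $r_n\sim(\mathbb EW^2/n)^{1/2}$, the worst-case standard error of oracle AIPW. In general, $r_n$ is the non-private rate.

**Lemma 4.1.** *For every design, $r_n/8\le L_n\le2r_n/\sqrt\alpha$.*

*Proof.* See Supplement B.1. ∎

Thus $w$ measures the influence of one record relative to the optimal length.

**Definition 4.2 (Private Lindeberg condition).** Condition (L) holds if

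$$\Lambda_n(\eta):=n\,\mathbb E[\min(w,1);\ w>\eta\varepsilon_n]\longrightarrow0\qquad\text{for every }\eta>0.$$

**Remark:** For fixed $\varepsilon$, (L) is equivalent to $nP(w>\eta)\to0$ for all $\eta>0$, that is, to $\max_iW_i/n=o_P(r_n)$. The largest weight in the *sample* therefore replaces the supremum over the domain used by PrivATE.

### 4.3 Results

#### ① The exact condition

**Theorem 4.3 (Characterization).** *For every sequence of designs and all budgets satisfying (1), privacy is free if and only if (L) holds. Under (L), it is free even with $\delta_n=0$.*

*Proof.* See Supplement B.2. ∎

The main work is necessity. Call a record heavy if its weight is large on the scale $\varepsilon_n\lambda_n$. When (L) fails, one of three things happens.

1. Heavy records can move the ATE far. A private set must then include a long range of values with small probability, and removing these saves length.
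2. Their range is bounded, and the other records contribute no sampling noise. One heavy record can then refute values near an end of the range, but a private set cannot fully exclude them.
3. Their range is bounded, and the other records contribute Gaussian noise. A nearly optimal set must then be nearly deterministic. Privacy forces such a set to ignore the heavy records, and shifting it towards one of their outcomes improves its coverage.

#### ② Fixed designs

**Theorem 4.4 (Classification).** *Fix the design and $\varepsilon\in(0,\infty)$, and let $\delta_n\to0$. Privacy is free if and only if $V$ or $G$ is slowly varying. If $V$ is slowly varying, then $L_n\sim2zr_n$.*

*Proof.* See Supplement B.2. ∎

The answer does not depend on $\varepsilon$. Slow variation of $V$ is the classical criterion for sums of randomly signed weights to be asymptotically normal (Feller, 1971, XVII.5). When $G$ varies slowly, the length is instead determined by patients whose other treatment arm is never observed, and a larger budget cannot help.

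#### ③ A private AIPW interval for unbounded weights

Let $\hat\mu\in[-1,1]$ and $\hat\pi$ be fitted on separate data, privately if those data are sensitive. We condition on these fits. Let $\hat W$ be the weight computed from $\hat\pi$, and put

$$\Gamma_i=\hat\mu(X_i,1)-\hat\mu(X_i,0)+(2A_i-1)\hat W_i\{Y_i-\hat\mu(X_i,A_i)\}.$$

The ordinary AIPW interval is $\bar\Gamma\pm z\,\mathrm{se}(\Gamma)$, where $\mathrm{se}(\Gamma)=n^{-1}\{\sum_i(\Gamma_i-\bar\Gamma)^2\}^{1/2}$. For $n\ge16$, we privatize it as follows.

1. For each of the $J$ powers of two $t\in[n^{1/4},n]$, count the records with $\min\{\hat\pi(X_i),1-\hat\pi(X_i)\}<1/t$ and add Laplace noise of scale $3J/\varepsilon$. Let $\hat t$ be the smallest $t$ whose noisy count is at most $t$, or the largest grid point if there is none.
2. Form $\Gamma_i'$ by dropping the weighted term of $\Gamma_i$ whenever $\hat W_i>\hat t$.
3. Add independent Laplace noise of scale $18\hat t/(n\varepsilon)$ to $\bar\Gamma'$ and to $\mathrm{se}(\Gamma')$. Truncate the latter at zero and form the interval.

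Step 2 is the switching rule of Wang et al. (2017), and choosing a threshold by noisy counts is standard (e.g., Dong and Yi, 2023). Step 1 counts patients with extreme propensities in *either* arm. These are plentiful even when large realized weights are rare.

**Theorem 4.5 (Private AIPW).** *This interval is $(\varepsilon,0)$-DP. Suppose that the design and $\varepsilon$ are fixed, $V$ is slowly varying, and $1/2\le\hat W/W\le2$. Then both endpoints are within $o_P(r_n)$ of the ordinary AIPW endpoints, uniformly over $\mathcal M_n$.*

*Proof.* See Supplement B.2. ∎

The private interval thus has the ordinary asymptotic coverage and length whenever the ordinary studentized estimator is asymptotically standard normal with standard error of order $r_n$.

## 5 Examples

If $\pi(X)$ has a $\mathrm{Beta}(\kappa,\kappa)$ law, then $G(t)\asymp t^{-\kappa}$. Uniform propensity scores correspond to $\kappa=1$.

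**Corollary 5.1.** *For a fixed design and budgets satisfying (1), the following holds.*

| Overlap | Order of $r_n$ | Privacy is free if and only if |
|---|---|---|
| $W$ bounded | $n^{-1/2}$ | $\varepsilon_n\sqrt n\to\infty$ |
| $G(t)\asymp t^{-\kappa}$, $\kappa>1$ | $n^{-1/2}$ | $\varepsilon_n n^{(\kappa-1)/(2\kappa)}\to\infty$ |
| $G(t)\asymp1/t$ | $\sqrt{\log n/n}$ | $\varepsilon_n\log n\to\infty$ |
| $G(t)\asymp t^{-\kappa}$, $0<\kappa<1$ | $n^{-\kappa/(1+\kappa)}$ | never |
| $G(t)\sim1/\log t$ | $1/\log n$ | $\varepsilon_n=n^{-o(1)}$ |

*In the fourth row, there are $c,C>0$, depending only on the design and $\alpha$, such that for every fixed $\varepsilon$,*

$$\liminf_n\frac{L_n(\varepsilon,\delta_n)}{L_n}\ \ge\ \max\{1+ce^{-C\varepsilon},\ c\,\varepsilon^{-\kappa/(1+\kappa)}\}.\tag{2}$$

*Proof.* See Supplement B.2. ∎

A finite gross-error sensitivity covers only the first row. A third moment of the weights requires $\kappa>2$. At a fixed budget, the true boundary among polynomial tails is $\kappa=1$. The second term in (2) is the analogue of known heavy-tail bounds, while the first shows that no finite budget removes the loss.

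## 6 Discussion

**Impact & limitations:** The characterization concerns worst-case expected length, randomized confidence sets and a known design. The lower bounds on private length remain true when the design is unknown, but the non-private benchmark may then grow too, so we claim no equivalence there. For general designs, we show that the loss is positive without computing it. We do not know whether (2) is sharp for large $\varepsilon$.

**Conclusion:** The asymptotic promise of PrivATE extends well beyond bounded gross-error sensitivity. For a known design, it extends exactly as far as condition (L).

## References

- Acharya, Sun and Zhang (2018). Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*.
- Avella-Medina (2021). Privacy-preserving parametric inference: a case for robust statistics. *JASA*.
- Canonne, Kamath, McMillan, Smith and Ullman (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
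- Chadha, Duchi and Kuditipudi (2024). Resampling methods for private statistical inference. arXiv:2402.07131.
- Chaudhuri and Hsu (2012). Convergence rates for differentially private statistical estimation. arXiv:1206.6395.
- Dong and Yi (2023). Universal private estimators. *PODS*.
- Fan (1953). Minimax theorems. *PNAS*.
- Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.
- Kamath, Singhal and Ullman (2020). Private mean estimation of heavy-tailed distributions. arXiv:2002.09464.
- Karwa and Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Khan and Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*.
- Lebeda, Even, Bellet and Josse (2025). Model agnostic differentially private causal inference. arXiv:2505.19589.
- Ma and Wang (2020). Robust inference using inverse probability weighting. *JASA*.
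- Ma, Zhu, Jiao and Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*.
- Pandey, Sarkar, Loh and Mukherjee (2026). One-shot private confidence regions via resampling. arXiv:2610.08460.
- Pratt (1961). Length of confidence intervals. *JASA*.
- Schröder, Hartenstein and Feuerriegel (2025). PrivATE: Differentially private confidence intervals for average treatment effects. arXiv:2505.21641.
- Smith (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- Stewardson, White and Groce (2026). Differentially private average treatment effect estimation by propensity score blocking. arXiv:2609.09536.
- Takakura (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
- Wang, Agarwal and Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

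## Supplement A: Background

**Binary outcomes.** Replacing each $Y$ by a random sign with mean $Y$ preserves $\tau$ and privacy, and binary laws form a submodel. In computing optimal lengths, we may therefore assume $S\in\{-1,1\}$. A law is then specified by $\mathbb E[S\mid X,A]$. The law $P_0$ for which this function is zero dominates all others.

**Units.** We measure effects and lengths in units of $r_n$. The target is $\theta=n\mathbb E[wS]$, and $n\mathbb E\min(w^2,w)=1$. Put

$$m_n(\eta)=n\mathbb E[w;w>\eta\varepsilon_n],\qquad\theta_\eta=n\mathbb E[wS;w\le\eta\varepsilon_n].$$

For either sign $s$,

$$n\mathbb E[w;\ w>\eta\varepsilon_n,\ S=-s]=\tfrac12\{m_n(\eta)-s(\theta-\theta_\eta)\}.\tag{3}$$

All $o(1)$ terms below are uniform over $\mathcal M_n$.

**Inclusion functions.** Describe a set by $\phi_t(D)=P(t\in C\mid D)$. Its coverage is $\mathbb E_P\phi_\theta$, and its expected length is $\int\mathbb E_P\phi_t\,dt$ (Pratt, 1961). Conversely, every measurable $\phi$ with values in $[0,1]$ is realized by $\{t:Z<\phi_t(D)\}$, with $Z$ uniform on $[0,1]$.

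For a private set, iterating Definition 3.1 gives

$$\phi_t(D')\le e^K\{\phi_t(D)+K\delta_n/\varepsilon_n\}\quad\text{if }d_H(D,D')\le K/\varepsilon_n.\tag{4}$$

The same holds for $1-\phi_t$. Combining (4) with a coupling is standard (Karwa and Vadhan, 2018; Acharya et al., 2018).

**Minimax theorem (Fan, 1953).** Let $\mathcal C$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be convex. If $f:\mathcal C\times\mathcal D\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_{\mathcal C}\inf_{\mathcal D}f=\inf_{\mathcal D}\max_{\mathcal C}f$.

## Supplement B: Proofs

### B.1 Proofs of the supporting lemmas

**Proof of Lemma 4.1.** Let $\tilde\theta=\sum_iw_iS_i\mathbf 1\{w_i\le1\}$ and $v=n\mathbb E[w^2;w\le1]$. The variance of $\tilde\theta$ is at most $v$, and its absolute bias is at most $1-v$. Its mean squared error is thus at most one, so $\tilde\theta\pm\alpha^{-1/2}$ is valid.

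For $|t|\le1/4$, the law with $\mathbb E[S\mid X,A]=t\min(w,1)$ has $\theta=t$. Its $\chi^2$-divergence from $P_0$ is at most $t^2/n$. The product laws are therefore within $\frac12(e^{1/16}-1)^{1/2}<1/4$ in total variation. Every valid set has $\mathbb E_{P_0}\phi_t\ge1/4$ for these $t$, and integration gives the lower bound. ∎

**Lemma B.1 (Trading coverage for length).** *Let $x\ge0$ and $C_\alpha=2(2/\alpha)^{3/2}$. A set with coverage at least $1-\alpha-x$ can be made valid by adding at most $C_\alpha x$ to its expected length. A set with coverage at least $1-\alpha+x$ yields a valid set whose expected length is at most $1-x$ times as large.*

*Proof.* In the first case, switch to $\tilde\theta\pm\sqrt{2/\alpha}$, which has coverage at least $1-\alpha/2$, with probability $\min(1,2x/\alpha)$. In the second, output the empty set with probability $x/(1-\alpha+x)\ge x$. ∎

**Lemma B.2 (Hidden shifts).** *Fix $\eta,x>0$. Suppose $|t-\theta_\eta(P)|\le m_n(\eta)$ and $|t-\theta(P)|\le x$.*

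*(a) There is $Q\in\mathcal M_n$ with $\theta(Q)=t$ that agrees with $P$ on $\{w\le\eta\varepsilon_n\}$. Samples $D\sim P^n$ and $D'\sim Q^n$ can be coupled so that $\mathbb Ed_H(D,D')\le x/(2\eta\varepsilon_n)$.*

*(b) For large $n$, every valid private set satisfies $P^n\{\phi_t(D)\ge e^{-6x/\eta}/8\}\ge1/4$.*

*Proof.* By symmetry, let $t\ge\theta(P)$. In records with $w>\eta\varepsilon_n$, flip each negative $S$ independently with a common probability. By (3), this probability can be chosen to give $\theta(Q)=t$. Each flip raises $\sum_iw_iS_i$ by at least $2\eta\varepsilon_n$, which proves (a).

Validity gives $\mathbb E\phi_t(D')\ge1/2$, so $\phi_t(D')\ge1/4$ with probability at least $1/3$. With $K=6x/\eta$, the distance exceeds $K/\varepsilon_n$ with probability at most $1/12$. Now (4) and $\delta_n=o(\varepsilon_n)$ give (b). ∎

For the next lemma, let $\eta_n\to0$ and $u_n=\eta_n\varepsilon_n$. Call a record *heavy* if $w>u_n$ and *light* otherwise. Write

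$$\theta^\circ=\theta_{\eta_n},\qquad\beta=\theta-\theta^\circ,\qquad B_n=m_n(\eta_n),\qquad\sigma_n^2=n\mathbb E[w^2;w\le u_n].$$

Thus $|\beta|\le B_n$. Let $T_0$ be the sum of $w_iS_i$ over light records. Let $T_1$ be $T_0$ plus Laplace noise of scale $2\eta_n$, so that $T_1$ is $(\varepsilon_n,0)$-DP.

Let $U$ be the dataset with every light record replaced by a blank. A *profile* is a measurable function $g(u,U)\in[0,1]$, where $u\in\mathbb R$. Define

$$\mathrm{len}_P(g)=\mathbb E_P\!\int g(u,U)\,du,\qquad\mathrm{cov}_P(g)=\mathbb E_P\!\int g(u,U)\varphi_\sigma(u-\beta)\,du.$$

**Lemma B.3 (Gaussian reduction).** *Suppose that $p_n=P(w>u_n)\to0$ and $\sigma_n\to\sigma>0$.*

*(a) There is a randomized function $T$ of $T_1$ such that, for every profile, the set $\phi_t=g(t-T,U)$ has expected length $\mathrm{len}_P(g)$ and coverage $\mathrm{cov}_P(g)+o(1)$.*

*(b) Every valid set of worst-case expected length $\ell$ yields a profile with $\mathrm{len}_P(g)\le\ell$ and $\mathrm{cov}_P(g)\ge1-\alpha-o(1)$ for all $P$. If the set is private, then $g$ and $1-g$ satisfy (4) as functions of $U$.*

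*Proof.* (a) By Cauchy–Schwarz, $(\theta^\circ)^2\le n\sigma_n^2$. With probability at least $1-\sqrt{p_n}$, the number $k$ of heavy records satisfies $|k-np_n|\le\sqrt n\,p_n^{1/4}$. Given such a $U$, the variable $T_0$ is a sum of $n-k$ i.i.d. terms bounded by $u_n\to0$. Its mean is $\theta^\circ(n-k)/(n-np_n)=\theta^\circ+o(1)$, and its variance is $\sigma^2-(\theta^\circ)^2/n+o(1)$.

Let $N_1,N_2$ be independent standard normals. Apply the central limit theorem along subsequences on which $(\theta^\circ)^2/n$ converges. It shows that the conditional law of $T_1+n^{-1/2}|T_1|N_1-\theta^\circ$ is within some $d_n\to0$ of $N(0,\sigma^2)$ in bounded-Lipschitz distance, uniformly in $P$ and these $U$. Set

$$T=T_1+n^{-1/2}|T_1|N_1+\sqrt{d_n}\,N_2.$$

The last convolution upgrades the convergence to total variation. Hence $(T-\theta^\circ,U)$ is within $o(1)$ of $N(0,\sigma^2)\otimes\mathrm{Law}(U)$ in total variation, which proves (a).

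(b) We use the classical Hunt–Stein idea of averaging over a wide prior. Draw $h$ uniformly from $[-H,H]$, and set $\mathbb E[S\mid X,A]=hw/\sigma_n^2$ on light records, so that $\theta^\circ=h$. Let $D^\circ$ consist of $n$ i.i.d. records conditioned to be light, and let $T^\circ=\sum_iw_iS_i$ over $D^\circ$.

Since $\sum_iw_i^2\to\sigma^2$ in probability, the log-likelihood is

$$\sum_i\log(1+hw_iS_i/\sigma_n^2)=hT^\circ/\sigma_n^2-h^2/(2\sigma_n^2)+o_P(1),$$

uniformly on $[-H,H]$ for fixed $H$. The posterior of $h$ therefore approaches $N(T^\circ,\sigma^2)$ truncated to $[-H,H]$, in expected total variation. Since $\mathbb E(T^\circ-h)^2\le\sigma^2+o(1)$, the effect of truncation vanishes as $H\to\infty$. Let $H=H_n\to\infty$ slowly.

Write $D^\circ\oplus U$ for $U$ with each blank filled by the record of $D^\circ$ in that position. Define

$$g(u,U)=\mathbb E_{h,D^\circ}\,\phi_{T^\circ+u}(D^\circ\oplus U).$$

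Draw $U$ under $P$, independently of $(h,D^\circ)$. Given $h$, the filled dataset is a sample from a law in $\mathcal M_n$ with target $h+\beta$. This gives the length bound. With the posterior approximation, it also gives

$$1-\alpha\le\mathbb E\phi_{h+\beta}(D^\circ\oplus U)=\mathrm{cov}_P(g)+o(1).$$

Changing one entry of $U$ changes at most one filled record, so (4) is inherited. ∎

**Lemma B.4 (Gaussian convolutions have no flat pieces).** *Fix $\sigma,M,C>0$. Let $\mathcal F$ consist of the functions $f*\varphi_\sigma-(1-\alpha)$ with $0\le f\le1$ and $\int f\le C$. For $F\in\mathcal F$, $|x|\le M$ and $0<\zeta\le1$, put $I^\pm=\int_0^1|F(x\pm\zeta v)|\,dv$.*

*(a) For each $\zeta$, there is $c_\zeta>0$ such that $I^\pm\ge c_\zeta$ for all $F$ and $x$.*

*(b) There is $C_0$, independent of $F$, $x$ and $\zeta$, such that $I^\pm\le C_0I^\mp$.*

*(c) Let $\bar\varphi(u)=\sup_{|x|\le M+1}\varphi_\sigma(u-x)$. Define $\omega(y)=\sup\int\bar\varphi\,\mathbf 1\{|p-c|\le y\}$, where the supremum is over $c\ge0$ and mixtures $p$ of the densities $\varphi_\sigma(\cdot-x)$ with $|x|\le M$. Then $\omega(y)\to0$ as $y\to0$.*

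*Proof.* The admissible $f$ form a weak-* sequentially compact set. Their convolutions are entire and locally uniformly bounded on $\mathbb C$, so $\mathcal F$ is compact under locally uniform convergence. It does not contain zero, because $f*\varphi_\sigma$ is integrable. No member therefore vanishes on an interval, and compactness gives (a).

If (b) fails, take $F_j\to F$, $x_j\to x$ and $\zeta_j\to\zeta$ along which one of the ratios diverges. Then $\zeta=0$, since otherwise both integrals have positive limits. Let $d\ge0$ be the order of vanishing of $F$ at $x$. Take a closed disc about $x$ containing no other zero.

By Hurwitz's theorem, for large $j$ the function $F_j$ has exactly $d$ zeros in the disc, and they tend to $x$. Let $P_j$ be the monic polynomial with these zeros. By the maximum principle, $F_j/P_j$ converges uniformly on the disc to a function without zeros. Up to a bounded factor, the ratio for $F_j$ thus equals that for $v\mapsto P_j(x_j+\zeta_jv)$. The latter is bounded, because the $L^1[0,1]$ and $L^1[-1,0]$ norms are equivalent on polynomials of degree at most $d$. This contradiction proves (b).

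For (c), take any $p_j$, $c_j$ and $y_j\to0$. Along a subsequence, $p_j$ converges pointwise to another such mixture $p$, and $c_j\to c\in[0,\infty]$. Since $p$ is analytic and nonconstant, $\{p=c\}$ is null. Dominated convergence finishes the proof. ∎

### B.2 Proofs of the main theorems

#### Proof of Theorem 4.3: sufficiency

Choose $\eta_n\to0$ so slowly that $\Lambda_n(\eta_n)\to0$ and $nu_n\to\infty$. Put $B_n'=n\mathbb E[w;w>1]\le1$. Then

$$B_n=B_n'+o(1),\qquad nP(w>1)\to0,\qquad p_n\le B_n/(nu_n)\to0.$$

For $|x|\le B_n'$, let $P_x$ have $\mathbb E[S\mid X,A]=(x/B_n')\mathbf 1\{w>1\}$, with $0/0=0$. Its target is $\theta=\beta=x$, and $P_x^n$ is within $o(1)$ of $P_0^n$ in total variation. It suffices to treat subsequences on which $\sigma_n\to\sigma$.

If $\sigma=0$, every valid set has $\mathbb E_{P_0}\phi_x\ge1-\alpha-o(1)$ for $|x|\le B_n'$. Hence $L_n/r_n\ge2(1-\alpha)B_n-o(1)$. Report $T_1\pm(B_n+s_n)$ with probability $1-\alpha$ and the empty set otherwise, where $s_n\to0$ slowly. This matches the bound, with coverage $1-\alpha-o(1)$.

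If $\sigma>0$, apply Lemma B.3(b) to a nearly optimal non-private set, and put $f(u)=\mathbb E_{P_0}g(u,U)$. Then $\int f\le L_n/r_n+o(1)$. Comparing $P_x$ with $P_0$ gives

$$(f*\varphi_\sigma)(x)\ge1-\alpha-o(1)\qquad(|x|\le B_n').\tag{5}$$

The left side is $1/\sigma$-Lipschitz, so (5) extends to $|x|\le B_n$. By Lemma B.3(a), the set $\phi_t=f(t-T)$ has coverage at least $1-\alpha-o(1)$.

Both sets depend on the data only through $T_1$. Since $\mathbb E(T_1-\theta)^2=O(1)$, the argument of Lemma B.1 with $T_1$ in place of $\tilde\theta$ restores validity privately at cost $o(1)$. Thus $L_n(\varepsilon_n,0)\le L_n+o(r_n)$, and Lemma 4.1 completes the proof. ∎

#### Proof of Theorem 4.3: necessity

Suppose that privacy is free but (L) fails. Along a subsequence, $\Lambda_n(a)\ge a$ for some $a\in(0,1)$. Choose valid private sets $\phi$ with worst-case expected length $\ell_n=L_n/r_n+o(1)$. Eventually $1/8\le\ell_n\le3/\sqrt\alpha$. We obtain a contradiction by constructing valid sets that are shorter by a constant. Put $M=4(C_\alpha+1)$.

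**Case 1: for some fixed $\eta$, $m_n(\eta)\ge M$ infinitely often.** Let $\rho=e^{-6M/\eta}/8$. For every $P$, Lemma B.2 applies with $x=M$ to all $t$ in an interval of length $M$. Replacing $\phi_t$ by $(\phi_t-\rho)_+$ therefore saves expected length at least $M\rho/4$ and loses coverage at most $\rho$. By Lemma B.1, the net saving is at least $\rho$.

**Preparation for the other cases.** Otherwise, $m_n(\eta)<M$ eventually for every $\eta$. Pass to a subsequence on which $m_n(1/j)$ converges for every integer $j$. Choose $\eta_n\to0$ slowly enough that $nu_n\to\infty$ and

$$a\le B_n\le M,\qquad\lim_{\eta\to0}\limsup_n\{B_n-m_n(\eta)\}=0.\tag{6}$$

Then $p_n\to0$, and we may assume that $\sigma_n\to\sigma$.

Independently *flag* each record with $w>a\varepsilon_n$, with probability $\min(w,1)$. The expected number of flags is $\Lambda_n(a)\in[a,M]$. We can generate the flagged sample by drawing $n$ records conditioned to be unflagged, then overwriting each with a flagged record with probability $\Lambda_n(a)/n$. Repeating only the overwriting step, independently, produces a sample $D^*$ such that

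$$D^*\sim P^n,\qquad D^*\text{ is independent of the flagged records of }D,\qquad\mathbb Ed_H(D,D^*)\le2M.\tag{7}$$

**Case 2: $\sigma=0$.** Here $T_0-\theta^\circ\to0$ in probability. Let $\zeta=a\alpha/1600$. By (6), fix $\eta$ with $B_n-m_n(\eta)\le\zeta/2$ for large $n$. Lemma B.2 then applies, with $x=2M$, whenever $|t-\theta^\circ|\le B_n-\zeta$. For these $t$, we have $\phi_t(D^*)\ge\rho_0:=e^{-12M/\eta}/8$ with probability at least $1/4$.

Let $E_s$ be the event that some flagged record has $S=-s$. For each $P$, one sign $s$ has $P(E_s)\ge1-e^{-a/2}\ge a/3$. Also, $d_H(D,D^*)>96M/a$ has probability at most $a/48$. For this sign and large $n$, (4) and (7) give

$$P\{E_s,\ \phi_t(D)\ge\rho\}\ge a/16,\qquad\rho=\tfrac12\rho_0e^{-96M\bar\varepsilon/a}.\tag{8}$$

Let $R_t=1$ if, for some sign $s$, both $E_s$ and $s(t-T_0)\ge B_n-3\zeta$ hold. Let $R_t=0$ otherwise. Replace $\phi_t$ by $\phi_t-R_t\min(\phi_t,\rho)$. Integrating (8) over $s(t-\theta^\circ)\in[B_n-2\zeta,B_n-\zeta]$ shows that this eventually saves length at least $a\rho\zeta/20$ at every $P$.

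It remains to control coverage. When $|T_0-\theta^\circ|\le\zeta$, the event $R_\theta=1$ requires $E_s$ for a sign with $s\beta\ge B_n-4\zeta$. At most one sign qualifies, and for that sign (3) gives $P(E_s)\le2\zeta$. The loss of coverage is thus $o(1)$ if $|\beta|<B_n-4\zeta$, and at most $2\rho\zeta+o(1)$ otherwise.

In the latter case, $\theta$ belongs with probability $1-o(1)$ to

$$\{t:\ \big||t-T_0|-B_n\big|\le5\zeta\}.$$

Add this set independently with probability $q=2\rho\zeta/\alpha$. Non-coverage in that case becomes at most $(1-q)(\alpha+q\alpha)+o(1)\le\alpha+o(1)$. The added length is at most $20\zeta q=a\rho\zeta/40$. After Lemma B.1, a saving of $a\rho\zeta/40-o(1)$ remains.

**Case 3: $\sigma>0$.** Let $g$ be the private profile from Lemma B.3(b), and apply Lemma B.4 with $C=3/\sqrt\alpha$. Measure how much $g$ randomizes by

$$\Delta_P=\mathbb E_P\int\min\{g,1-g\}(u,U)\,\bar\varphi(u)\,du.$$

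We build two competitors with the same conditional length as $g$. The first is better when $\Delta_P$ is small, and the second when it is large.

*Step 1: little randomization implies insensitivity.* If $d_H(U,U')\le K/\varepsilon_n$, applying (4) to the smaller of $g$ and $1-g$ gives

$$|g(u,U')-g(u,U)|\le e^K\big[\min\{g,1-g\}(u,U)+K\delta_n/\varepsilon_n\big].$$

Let $R=\max(M/a,2M\bar\varepsilon)$. Suppose that $U$ is drawn under $P$ and $\mathbb Ed_H(U,U')\le R/\varepsilon_n$. For fixed $K$, Markov's inequality yields

$$\mathbb E\int|g(u,U')-g(u,U)|\,\bar\varphi(u)\,du\le e_P:=e^K\Delta_P+R\|\bar\varphi\|_1/K+o(1).\tag{9}$$

We enlarge this $o(1)$ to absorb the coverage error in Lemma B.3(b).

*Step 2: shifting the set.* Put $b=m_n(a)\in[a,M]$, $\beta_1=\theta-\theta_a\in[-b,b]$ and $\beta_0=\beta-\beta_1$. The function

$$F(x)=\mathbb E_P\int g(u,U)\varphi_\sigma(u-\beta_0-x)\,du-(1-\alpha)$$

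belongs to $\mathcal F$. By Lemma B.2(a) with $\eta=a$, we can change $\beta_1$ to any value in $[-b,b]$ through a coupling to which (9) applies. Coverage at the changed law gives $F\ge-e_P$ on $[-b,b]$. Hence

$$F\ge|F|-2e_P\quad\text{on }[-b,b].\tag{10}$$

Let $\bar S$ be the sign $S$ of the first flagged record, or zero if there is none. Flags can be generated from $U$, because $\eta_n\le a$ eventually. Put $\zeta=a/(2C_0+2)$ and $\xi=\zeta Z\bar S$, with $Z$ independent and uniform on $[0,1]$. Define $g'(u,U)=\mathbb E[g(u-\xi,U)\mid U]$. By (7) and (9), replacing $U$ with the heavy part of $D^*$ costs at most $e_P$ and makes it independent of $\xi$. Thus

$$\mathrm{cov}_P(g')\ge1-\alpha+\mathbb EF(\beta_1-\xi)-e_P.$$

Write $q_\pm=P(\bar S=\pm1)$, so that $q_++q_-\ge1-e^{-a}\ge a/2$. By symmetry, assume $\beta_1\ge0$. Then $[\beta_1-\zeta,\beta_1]\subset[-b,b]$. Evaluate $I^\pm$ at $x=\beta_1$.

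If $\beta_1+\zeta\le b$, then (10) gives $\mathbb EF(\beta_1-\xi)\ge ac_\zeta/2-2e_P$. Otherwise, (3) gives $q_-\le\zeta/2$, and Lemma B.4(b) yields

$$\mathbb EF(\beta_1-\xi)\ge(q_+-C_0q_-)I^--2e_P\ge ac_\zeta/4-2e_P.$$

With $c_1=ac_\zeta/4$, both cases give $\mathrm{cov}_P(g')\ge1-\alpha+c_1-3e_P$. Now fix $K=12R\|\bar\varphi\|_1/c_1$ and $\Delta_*=c_1e^{-K}/12$. For any finitely supported prior $\Pi$ on $\mathcal M_n$ with $\mathbb E_\Pi\Delta_P\le\Delta_*$, we obtain

$$\mathbb E_\Pi\mathrm{cov}_P(g')\ge1-\alpha+c_1/2-o(1).\tag{11}$$

*Step 3: removing randomization.* Suppose instead that $\mathbb E_\Pi\Delta_P>\Delta_*$. Let $p_U$ be the posterior law of $\beta$ given $U$, convolved with $\varphi_\sigma$. Its level sets are null, so we can choose $c_U$ such that $g''(\cdot,U)=\mathbf 1\{p_U>c_U\}$ has the same integral as $g(\cdot,U)$. Where the marginal density of $U$ vanishes, set $g''=g$. Then, for every $y>0$,

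$$\begin{aligned}\int(g''-g)p_U&=\int|g''-g|\,|p_U-c_U|\\&\ge\frac{y}{\|\bar\varphi\|_\infty}\left\{\int\min(g,1-g)\bar\varphi-\omega(y)\right\}.\end{aligned}$$

Choose $y$ with $\omega(y)\le\Delta_*/2$ and take expectations. This gives

$$\mathbb E_\Pi\mathrm{cov}_P(g'')\ge1-\alpha+\frac{y\Delta_*}{2\|\bar\varphi\|_\infty}-o(1).\tag{12}$$

*Step 4: one set for all laws.* Let $\mathcal C$ be the set of profiles with $\sup_P\mathrm{len}_P\le\ell_n$. It contains $g'$ and $g''$. It is convex and weak-* compact in $L^\infty(du\otimes\mathrm{Law}_{P_0}(U))$, since each $\mathrm{len}_P$ is lower semicontinuous. Each $\mathrm{cov}_P$ is continuous, because $P_0$ dominates the model.

By (11) and (12), there is a constant $c_2>0$ such that, for large $n$, every finitely supported prior admits a member of $\mathcal C$ with average coverage at least $1-\alpha+c_2$. The minimax theorem gives one member with this coverage at every $P$. Lemmas B.3(a) and B.1 turn it into a valid set of expected length at most $(1-c_2/2)\ell_n$. This is the required contradiction. ∎

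#### Proof of Theorem 4.4

Let $\Psi(t)=\mathbb E\min(W^2/t^2,W/t)=V(t)/t^2+G(t)/t$. It is decreasing, $\Psi(\lambda_n)=1/n$, and $\Psi(\eta t)\asymp\Psi(t)$ for fixed $\eta$. For fixed $\varepsilon$, condition (L) is therefore equivalent to

$$P(W>t)=o(\Psi(t))\qquad(t\to\infty).\tag{13}$$

If $V$ varies slowly, then

$$tP(W>t)\le G(t)\le\sum_{j\ge0}\frac{V(2^{j+1}t)-V(2^jt)}{2^jt}=o(V(t)/t).\tag{14}$$

If $G$ varies slowly, the bound $tP(W>t)\le G(t)-G(Kt)+G(Kt)/K$, valid for every $K>1$, gives $tP(W>t)=o(G(t))$. In either case, (13) holds.

Conversely, assume (13). Uniformly over $u\in[1,2]$, both $G(t)-G(ut)$ and $\{V(ut)-V(t)\}/t$ are at most $4tP(W>t)=o(t\Psi(t))$. Hence $q(t)=G(t)/(t\Psi(t))\in[0,1]$ satisfies

$$q(ut)=f_u(q(t))+o(1),\qquad f_u(q)=\frac{q}{q+(1-q)/u}\ge q.$$

Suppose that $\limsup q>0$, and take any $0<\gamma<\min(1/2,\limsup q)$. The map $f_2$ is increasing, and $f_2(q)-q$ is bounded away from zero on $[\gamma,1-\gamma]$. Start from a large $t$ with $q(t)\ge\gamma$. The sequence $q(2^jt)$ then reaches $[1-\gamma,1]$ and stays there. Using intermediate values of $u$ and letting $\gamma\to0$ gives $q\to1$.

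Thus $q\to0$ or $q\to1$. The increment bounds above show that $V$ varies slowly in the first case and $G$ in the second.

Finally, if $V$ varies slowly, (14) gives $B_n\to0$ and $\sigma=1$ in the sufficiency proof. Then (5) forces $\int f\ge2z-o(1)$, and $f=\mathbf 1_{[-z,z]}$ attains this value. ∎

#### Proof of Theorem 4.5

We have $|\Gamma_i'|\le3\hat t$, and both the mean and $\mathrm{se}$ are $1/n$-Lipschitz in the $\ell_1$ norm. The counts, the mean and the standard error therefore use budget $\varepsilon/3$ each.

Let $\hat G(t)=P(\min\{\hat\pi(X),1-\hat\pi(X)\}<1/t)\le G(t/2)$. By Bernstein's inequality and a union bound, with probability tending to one every noisy count is within $n\hat G(t)/2+t/4$ of $n\hat G(t)$. On this event, a grid point passes the test if $n\hat G(t)\le t/2$, and passes only if $n\hat G(t)\le3t$.

By (14), $nG(\eta\lambda_n)=o(\lambda_n)$ for every fixed $\eta$. Also, $\sqrt n\le\lambda_n\le2n$. Hence there is $\eta_n\to0$ such that, with probability tending to one,

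$$\hat t\le\eta_n\lambda_n,\qquad n\hat G(\hat t)\le3\eta_n\lambda_n.$$

Let $t_n$ be the smallest grid point with $n\hat G(t_n)\le3\eta_n\lambda_n$. On the last event $\hat t\ge t_n$, so

$$\|\Gamma-\Gamma'\|_1\le2\sum_i\hat W_i\mathbf 1\{\hat W_i>t_n\}.$$

The right side has expectation at most $4n\hat G(t_n)=o(\lambda_n)$. Trimming thus changes both statistics by $o_P(r_n)$. The added noise is $O_P(\hat t/n)=o_P(r_n)$. None of these bounds involves the outcome law. ∎

#### Proof of Corollary 5.1

The defining equation of $\lambda_n$ reads $\lambda_n^2/n=\int_0^{\lambda_n}G(t)\,dt$, which gives the stated orders of $r_n$. It suffices to check (L) for $\eta\le1/\bar\varepsilon$, where

$$\Lambda_n(\eta)=\frac{G(\eta\varepsilon_n\lambda_n)-G(\lambda_n)}{r_n}+nP(W>\lambda_n).$$

In the first three rows, $nP(W>\lambda_n)\le G(\lambda_n)/r_n\to0$. Condition (L) becomes $G(\eta\varepsilon_n\lambda_n)=o(r_n)$ for all $\eta$, and substitution gives the thresholds.

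In the last row, $G(\lambda_n)\sim r_n$, and $nP(W>\lambda_n)\to0$ by (13). Condition (L) becomes $G(\eta\varepsilon_n\lambda_n)\sim G(\lambda_n)$, that is, $\log\varepsilon_n=o(\log n)$.

In the fourth row with fixed $\varepsilon$, we have $m_n(\eta)\ge c_0(\eta\varepsilon)^{-\kappa}$ for large $n$, where $c_0>0$ depends only on the design. The construction in Case 1 applies to any valid private set, with $\eta=(c_0/M)^{1/\kappa}/\varepsilon$, and saves $e^{-C\varepsilon}/8$. With Lemma 4.1, this gives the first bound in (2). Monotonicity in the budget then shows that privacy is never free.

For the second bound, take $x=\eta=(c_0\varepsilon^{-\kappa})^{1/(1+\kappa)}$, so that $m_n(\eta)\ge x$. Lemma B.2(b) applies on an interval of length $x$, and gives expected length at least $e^{-6}x/32$. Lemma 4.1 completes the proof. ∎
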